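\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\textbf{Uniform polynomial stability of time-discrete semilinear second order evolution equations under a tame estimate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the midpoint scheme with numerical viscosity for semilinear vibrating systems with bounded damping, whose linear part satisfies only a weakened observability inequality. The nonlinearity is compact, derives from a convex potential, and satisfies a sign condition and a tame estimate which is quadratic in the observed norm. Suppose that the equation has no nonzero undamped motion up to a given energy, however large. We prove that regular solutions up to that energy then decay at the polynomial rate of the linear theory, uniformly in the time step. No spectral gap is needed. The quadratic exponent is optimal: for each smaller exponent we construct an abstract equation which has this decay while the scheme does not have it uniformly. The applications are two weakly coupled strings with power nonlinearities, and waves with a monotone nonlinearity, at least cubic at the origin and of polynomial growth, in a stadium damped near its wings.
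\end{abstract}

\section{Introduction}

Throughout, $X$ and $Y$ are real Hilbert spaces, complexified when necessary, and $\|\cdot\|$ is the norm of $X$. We fix a positive self-adjoint operator $\cA$ on $X$ with compact inverse, and $\cB\in\mathcal L(Y,X)$. For $s\in\R$ let $X_s$ be the space with norm $\|\cA^s\cdot\|$, and put $V=X_{1/2}$, $H=V\times X$. Our subject is the equation
\begin{equation}\label{pde}
\ddot w+\cA w+\cB\cB^*\dot w+f(w)=0,\qquad (w,\dot w)(0)=z^0\in H,
\end{equation}
where $f:V\to X$ is the gradient of a potential $\Phi\ge0$. In the variable $z=(w,\dot w)$ it reads
\[
\dot z=Az-BB^*z-\begin{pmatrix}0\\ f(w)\end{pmatrix},\qquad
A=\begin{pmatrix}0&I\\-\cA&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \cB\end{pmatrix},
\]
with $D(A)=D(\cA)\times V$ and $\|z\|_{D(A)}=\|Az\|_H$. The energy and its derivative are
\[
E=\tfrac12\|z\|_H^2+\Phi(w),\qquad \dot E=-\|\cB^*\dot w\|_Y^2 .
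\]

When the damping is indirect, or misses some rays, the conservative linear system may be observable only with a loss of derivatives:
\begin{equation}\label{obs}
\int_0^T\|B^*e^{tA}z\|_Y^2\,dt\ \ge\ c\,\|z\|^2_{X_{-\beta}\times X_{-\beta-1/2}},\qquad \kappa:=2\beta+1>0 .
\end{equation}
For $f=0$ this yields $E(t)\le C(1+t)^{-1/\kappa}\|z^0\|_{D(A)}^2$, see \cite{AT}.

Ervedoza and Zuazua \cite{EZ} showed that a midpoint scheme with numerical viscosity preserves the exponential decay of linear systems. Hajjej \cite{Ha} proved that it also preserves the polynomial rate above, under a gap condition on the spectrum. For space discretizations see \cite{ANVW}, and for nonlinear dampings of exactly observable systems see \cite{APT}. The last question of \cite{Ha} is whether the polynomial decay of \emph{semilinear} wave equations persists uniformly in the time step. Our aim is to answer it.

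The difficulty is that a polynomial rate costs a derivative. One has to prevent the nonlinearity, for all time and for large data, from carrying energy to the weakly damped high frequencies. This is already an obstacle for \eqref{pde} itself. Semilinear stabilization is known in many exactly observable situations \cite{Zu,DLZ,JL1,AKL}. Without exact observability, the closest work is that of Joly and Laurent \cite{JL2}. They require the norm of the linear semigroup from $D(A)$ to $H$ to be integrable in time. This fails, for instance, in a stadium with an undamped strip of bouncing ball trajectories.

We now give our assumptions. For $K\ge1$ let $\Lambda_K=\min(\cA^{1/2},K)$. Functions of $\cA$ act on $H$ componentwise.

\begin{itemize}
\item[(H1)] $\Phi\in C^1(V)$ is convex, $\Phi(0)=0$ and $f(0)=0$. The map $f:V\to X$ is Lipschitz on bounded sets and sends weakly convergent sequences to strongly convergent ones. Moreover $\langle f(w),\cA w\rangle\ge0$ for $w\in D(\cA)$.

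\item[(H2)] There are $\beta>-\frac12$ and a Hilbert space $Z$, with continuous embeddings $V\subset Z\subset X_{-\beta}$, such that
\[
\|w\|_Z\le C\big(\|(\cA-\lambda^2)w\|+|\lambda|\,\|\cB^*w\|_Y\big),\qquad \lambda\in\R,\ w\in D(\cA).
\]

\item[(H3)] For every $R>0$ there is $C_R$ such that
\[
\|\Lambda_Kf(w)\|\le C_R\,\|w\|_Z^2\,\|\Lambda_Kw\|_V,\qquad K\ge1,\quad \|w\|_V^2\le2R .
\]

\item[(U$_R$)] The only solution of \eqref{pde} on $\R$ with $E\le R$ and $\cB^*\dot w\equiv0$ is $w=0$.
\end{itemize}

Assumption (H2) is a resolvent test of the kind used in \cite{BZ,Mi,CPSST}. Inequality \eqref{obs} implies it with $Z=X_{-\beta}$: take $z=(w,i\lambda w)$ and note that $\|e^{tA}z-e^{i\lambda t}z\|_H\le t\|(\cA-\lambda^2)w\|$. In two dimensions we shall need a smaller, anisotropic space $Z$. Let $\mu_*$ be the first eigenvalue of $\cA^{1/2}$. The inequality in (H2) is automatic for $|\lambda|\le\mu_*/2$. Assumption (H3) is the tame estimate. Condition (U$_R$) is necessary if all solutions with $E\le R$ are to tend to zero. Our results are the following.

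\begin{itemize}
\item[i)] Under (H1)--(H3) and (U$_R$), the discrete energy of data in $D(A)$ with energy at most $R$ decays like $t^{-1/\kappa}$, uniformly in the time step (Theorem \ref{main}). Here $R$ and $\beta$ are arbitrary, and no gap is assumed. No rate is assumed for \eqref{pde} either: we obtain it from the scheme.

\item[ii)] The exponent $2$ in (H3) cannot be lowered (Theorem \ref{sharp}). For each smaller exponent there is an infinite system of oscillators which has the expected decay, while resonances created by the time step destroy the uniform estimate. So, in the abstract setting, the question of \cite{Ha} has a negative answer without a restriction such as (H3).

\item[iii)] The assumptions hold for all $R$, with $\beta=0$, for the coupled strings of \cite{Ha} with defocusing powers $p\ge3$ and small coupling. They also hold in partially rectangular domains damped on a neighbourhood of the non-rectangular part, when $f(0)=0$ and $0\le f'(s)\le C(s^2+|s|^m)$. To our knowledge, these large data decay results are new also in continuous time.
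\end{itemize}

The proof of i) shows first, by compactness, that the nonlinear term is small outside a set of times of bounded measure. It follows that $\|w\|_Z^2$ is integrable in time. Gronwall's lemma and (H3) then bound one more derivative for all time, and interpolation gives the rate.

Section 2 contains the discrete observability estimates. The two theorems are stated and proved in Section 3. Section 4 treats the examples, and Section 5 gives some complements and open questions.

We write $a\lesssim b$ for $a\le Cb$, and $a\sim b$ if $a\lesssim b\lesssim a$. Constants never depend on the time step. Those denoted by $C_R$ may depend on the energy bound $R$.

\section{Observability of time-discrete semilinear systems}

In this section we assume (H1) and (H2). Let $\tau=\Delta t\in(0,1]$ and $t_k=k\tau$. We use the scheme of \cite{EZ,Ha}, with the nonlinear term discretized as in \cite{SV}:
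\begin{equation}\label{scheme}
\left\{\begin{aligned}
&\frac{\tilde z^{k+1}-z^k}{\tau}=(A-BB^*)\bar z^k-\begin{pmatrix}0\\ g^k\end{pmatrix},\qquad \bar z^k=\frac{z^k+\tilde z^{k+1}}2,\\
&\frac{z^{k+1}-\tilde z^{k+1}}{\tau}=\tau^2A^2z^{k+1},
\end{aligned}\right.
\end{equation}
where $z^k=(w^k,v^k)$, $\tilde z^k=(\tilde w^k,\tilde v^k)$ and
\[
g^k=\int_0^1f\big((1-s)w^k+s\tilde w^{k+1}\big)\,ds .
\]
With $\tilde w^{k+1}=w^k+\tau\bar v$, the first line becomes
\[
\tfrac2\tau(\bar v-v^k)+\cA(w^k+\tfrac\tau2\bar v)+\cB\cB^*\bar v+\int_0^1f(w^k+s\tau\bar v)\,ds=0 .
\]
The left side is a continuous, strongly monotone map of $\bar v$ from $V$ to $V'$. By the Minty--Browder theorem, \eqref{scheme} has a unique solution for every $z^0\in H$. The equation shows that $\bar z^k\in D(A)$.

Let $E^k=E(z^k)$ and $e^k=\tilde z^{k+1}-z^{k+1}=\tau^3\cA z^{k+1}$. Multiplying the first line by $\bar z^k$ gives $E(\tilde z^{k+1})=E^k-\tau\|B^*\bar z^k\|_Y^2$. By (H1),
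\[
\Phi(\tilde w^{k+1})\ge\Phi(w^{k+1})+\tau^3\langle f(w^{k+1}),\cA w^{k+1}\rangle\ge\Phi(w^{k+1}).
\]
Expanding $\|z^{k+1}+e^k\|_H^2$, we obtain
\begin{equation}\label{energy}
E^{k+1}+\tau\|B^*\bar z^k\|_Y^2+\tau^3\|Az^{k+1}\|_H^2+\tfrac12\|e^k\|_H^2\le E^k .
\end{equation}
If $E^0\le R$, the Lipschitz property of $f$ also gives
\begin{equation}\label{basic}
\|z^k\|_H^2+\|\tilde z^{k+1}\|_H^2\le4E^k,\qquad \|g^k\|^2\le C_RE^k,\qquad E^k\le C_R\|z^k\|_H^2 .
\end{equation}

We begin with a first order form of (H2). For $z=(w,v)$ define the Hilbert norm
\[
|z|_*^2=\|w\|_Z^2+\|\cA^{-\kappa/2}z\|_H^2\lesssim\|z\|_H^2 .
\]

\begin{lem}\label{hautus}
For $z\in D(A)$ and $\lambda\in\R$ we have $|z|_*\lesssim\|(A-i\lambda)z\|_H+\|B^*z\|_Y$.
\end{lem}

\begin{proof}
Let $r=(r_1,r_2)=(A-i\lambda)z$. Let $\Pi$ be the spectral projection of $\cA^{1/2}$ on the eigenvalues $\mu$ with $|\mu-|\lambda||\le\mu_*/2$. For these eigenvalues $\mu\sim|\lambda|$, and we have $\|(I-\Pi)z\|_H\lesssim\|r\|_H$. Since $v=i\lambda w+r_1$ and $(\lambda^2-\cA)w=r_2+i\lambda r_1$,
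\begin{gather*}
\|(\cA-\lambda^2)\Pi w\|\lesssim\|r\|_H,\qquad
|\lambda|\,\|\cB^*\Pi w\|_Y\lesssim\|\cB^*v\|_Y+\|r\|_H,\\
\|\cA^{-\kappa/2}\Pi z\|_H\lesssim\|\Pi w\|_{X_{-\beta}}+\|r\|_H .
\end{gather*}
It remains to apply (H2) to $\Pi w$.
\end{proof}

From now on $\Lambda=\Lambda_{1/\tau}$. The quantity that we observe is
\[
\cO_k=\|w^k\|_Z^2+\|\tilde w^{k+1}\|_Z^2+\|\Lambda^{-\kappa}z^k\|_H^2 .
\]

\begin{pro}\label{discobs}
There is $C$ such that, for all $\tau\in(0,1]$, all $n$ and all solutions of \eqref{scheme},
\[
\tau\sum_{k=0}^n\cO_k\le C\Big(E^0+\tau\sum_{k=0}^n\|g^k\|^2\Big).
\]
\end{pro}

\begin{proof}
As in \cite{EZ}, we separate frequencies at the scale $1/\tau$. Let $P$ be the spectral projection of $\cA^{1/2}$ on $(0,1/\tau]$.

\medskip\noindent{\bf The high frequencies.} We have $\|(I-P)z\|_H\le\tau\|Az\|_H$ and $\tau^{-1}\|Pe^k\|_H\le\tau\|Az^{k+1}\|_H$. Summing \eqref{energy} therefore gives
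\begin{equation}\label{high}
\tau\sum_{k\ge0}\Big(\|(I-P)z^k\|_H^2+\|e^k\|_H^2+\tau^{-2}\|Pe^k\|_H^2+\|B^*\bar z^k\|_Y^2\Big)\lesssim E^0 .
\end{equation}

\noindent{\bf The low frequencies.} For a sequence $x=(x^k)$ in $PH$ put
\[
(Mx)^k=\tfrac12(x^k+x^{k+1}),\qquad (Lx)^k=\tau^{-1}(x^{k+1}-x^k)-A(Mx)^k .
\]
We claim that finitely supported sequences satisfy
\begin{equation}\label{fourier}
\sum_{k\in\mathbb Z}|x^k|_*^2\lesssim\sum_{k\in\mathbb Z}\big(\|(Lx)^k\|_H^2+\|B^*(Mx)^k\|_Y^2\big).
\end{equation}
Indeed, if $\hat x(\omega)=\sum x^ke^{-ik\omega}$, then
\[
\widehat{Mx}=e^{i\omega/2}\cos\tfrac\omega2\;\hat x,\qquad
\widehat{Lx}=e^{i\omega/2}\big(\tfrac{2i}\tau\sin\tfrac\omega2-\cos\tfrac\omega2\,A\big)\hat x .
\]
For $|\omega|\le\pi/2$ we apply Lemma \ref{hautus} with $\lambda=\frac2\tau\tan\frac\omega2$. For $\pi/2\le|\omega|\le\pi$, the bound $\|AP\|\le1/\tau$ gives $\|\widehat{Lx}\|_H\ge\|\hat x\|_H/(\sqrt2\,\tau)$. Parseval's identity proves \eqref{fourier}.

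Now let $y^k=Pz^k$. By \eqref{scheme},
\begin{align*}
(Ly)^k&=-P\big(BB^*\bar z^k+(0,g^k)\big)-(\tau^{-1}-\tfrac12A)Pe^k,\\
(My)^k&=\bar z^k-\tfrac12e^k-\tfrac12(I-P)(z^k+z^{k+1}).
\end{align*}
Apply \eqref{fourier} to $x^k=\varphi_ky^k$, where $\varphi_k=\min(1,t_k,t_n-t_k)$ for $0\le k\le n$ and $\varphi_k=0$ otherwise. We have
\begin{align*}
(Lx)^k&=\varphi_k(Ly)^k+(\varphi_{k+1}-\varphi_k)(\tau^{-1}-\tfrac12A)y^{k+1},\\
(Mx)^k&=\varphi_k(My)^k+\tfrac12(\varphi_{k+1}-\varphi_k)y^{k+1}.
\end{align*}
The last term in each line has squared norm $O(E^0)$, and is nonzero for only $O(1/\tau)$ indices. Also $\varphi_k<1$ for only $O(1/\tau)$ indices in $[0,n+1]$. With \eqref{high} we get
\[
\tau\sum_{k=0}^{n+1}|y^k|_*^2\lesssim E^0+\tau\sum_{k=0}^n\|g^k\|^2 .
\]
This and \eqref{high} finish the proof, because
\[
\cO_k\lesssim|y^k|_*^2+|y^{k+1}|_*^2+\|(I-P)z^k\|_H^2+\|(I-P)z^{k+1}\|_H^2+\|e^k\|_H^2 .\qedhere
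\]
\end{proof}

To remove the nonlinear term from this inequality we need two compactness lemmas.

\begin{lem}\label{limit}
Let $I=[0,\infty)$ or $I=\R$, and let $\tau_i\to0$. Let $(z_i^k)$ solve \eqref{scheme} with step $\tau_i$ and energy at most $R$, on time intervals exhausting $I$. Along a subsequence, there is a solution $z=(w,\dot w)\in C(I;H)$ of \eqref{pde} such that, whenever $k_i\tau_i\to t\in I$,
\[
z_i^{k_i}\rightharpoonup z(t),\quad \tilde z_i^{k_i+1}\rightharpoonup z(t)\quad\text{in }H,\qquad g_i^{k_i}\to f(w(t))\quad\text{in }X .
\]
\end{lem}

\begin{proof}
The quotients $(\tilde z_i^{k+1}-z_i^k)/\tau_i$ and $(z_i^{k+1}-\tilde z_i^{k+1})/\tau_i^3$ are bounded in $D(A^2)'$, and $H$ embeds compactly in this space. Ascoli's theorem, applied to the piecewise linear interpolants, gives the first two limits. The third follows from (H1). Summing \eqref{scheme} and using dominated convergence, we find that $\dot z=Az+F$ in $D(A^2)'$, with $F=-BB^*z-(0,f(w))\in L^\infty(I;H)$. Testing against eigenvectors of $A$ gives Duhamel's formula, so $z\in C(I;H)$.
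\end{proof}

\begin{lem}\label{bad}
Assume {\rm(U$_R$)}. For every $\varepsilon>0$ there is $T_\varepsilon$ such that
\[
\tau\,\#\{k:\|g^k\|>\varepsilon\}\le T_\varepsilon
\]
for all $\tau\in(0,1]$ and all solutions of \eqref{scheme} with $E^0\le R$.
\end{lem}

\begin{proof}
We claim that there is an integer $m\ge1$, independent of $\tau$ and of the solution, such that with $n=\lceil m/\tau\rceil$,
\begin{equation}\label{claim}
k\ge n\quad\text{and}\quad E^{k-n}-E^{k+n}\le1/m\quad\Longrightarrow\quad\|g^k\|\le\varepsilon .
\end{equation}
Otherwise, take a counterexample $(z_m^k)$ with step $\tau_m$ for each $m$, and shift the indices so that $\|g_m^0\|>\varepsilon$.

Suppose that $\tau_m$ is bounded below along a subsequence. Then \eqref{energy}, at the index $-1$, gives $z_m^0\to0$. By \eqref{basic}, $g_m^0\to0$, a contradiction. Hence $\tau_m\to0$, and Lemma \ref{limit} provides a solution on $\R$. By weak lower semicontinuity and \eqref{energy}, it satisfies $E\le R$ and $\cB^*\dot w=0$. It vanishes by (U$_R$), so again $g_m^0\to0$ along a subsequence. This proves \eqref{claim}.

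Since $\sum_{k\ge n}(E^{k-n}-E^{k+n})\le2nR$, the hypothesis of \eqref{claim} fails for at most $n+2nRm$ indices. Finally, $\tau n\le m+1$.
\end{proof}

\begin{pro}\label{integrated}
Assume {\rm(H1)--(H3)} and {\rm(U$_R$)}. If $E^0\le R$, then
\begin{equation}\label{int}
\tau\sum_{k\ge n}\cO_k\le C_RE^n,\qquad n\ge0 .
\end{equation}
Assumption {\rm(U$_R$)} can be omitted if $R$ is small enough, or if $f=0$.
\end{pro}

\begin{proof}
By translation it suffices to treat $n=0$. The case $K=1$ of (H3) gives $\|g^k\|\le C_R\cO_k$. Thus $\|g^k\|^2\le\varepsilon C_R\cO_k$ whenever $\|g^k\|\le\varepsilon$. At the other indices we use \eqref{basic} and Lemma \ref{bad}. For every $N$, Proposition \ref{discobs} gives
\[
\tau\sum_{k=0}^N\cO_k\le CE^0+\varepsilon C_R\,\tau\sum_{k=0}^N\cO_k+C_RT_\varepsilon E^0 .
\]
We choose $\varepsilon=1/(2C_R)$ and let $N\to\infty$. For $R\le1$ we may keep the value of $\varepsilon$ chosen for $R=1$. If $R$ is small, or if $f=0$, no index has $\|g^k\|>\varepsilon$, and Lemma \ref{bad} is not needed.
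\end{proof}

\section{Polynomial stability via the tame estimate and main results}

Recall that $\kappa=1+2\beta$.

\begin{teo}\label{main}
Assume {\rm(H1)--(H3)}, and {\rm(U$_R$)} for some $R>0$. There is $M_R$ such that, for all $\tau\in(0,1]$ and all $z^0\in D(A)$ with $E^0\le R$, the solution of \eqref{scheme} satisfies
\begin{equation}\label{decay}
E^k\le\frac{M_R}{(1+t_k)^{1/\kappa}}\,\|z^0\|_{D(A)}^2,\qquad k\ge0 .
\end{equation}
For the same data, the solution of \eqref{pde} satisfies $\|z(t)\|_{D(A)}\le M_R\|z^0\|_{D(A)}$ and
\begin{equation}\label{cdecay}
E(t)\le\frac{M_R}{(1+t)^{1/\kappa}}\,\|z^0\|_{D(A)}^2,\qquad t\ge0 .
\end{equation}
Moreover, every solution of \eqref{pde} with $z^0\in H$ and $E(0)\le R$ tends to zero in $H$. Under {\rm(H1)--(H3)}, this last property is equivalent to {\rm(U$_R$)}, and it holds for all small $R$.
\end{teo}

Thus, under (H1)--(H3), the mere convergence to zero of the continuous solutions forces the full polynomial rate for the scheme, uniformly in $\tau$.

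\begin{teo}\label{sharp}
Let $\beta>-\frac12$ and $0<\theta<2$. There is a system \eqref{pde} which satisfies {\rm(H1)}, \eqref{obs}, {\rm(U$_R$)} for all $R$, and {\rm(H3)} with $\|w\|_Z^\theta$ in place of $\|w\|_Z^2$, where $Z=X_{-\beta}$, and which has the following properties.
\begin{enumerate}
\item The continuous estimate \eqref{cdecay} holds for every $R$.
\item The uniform discrete estimate \eqref{decay} fails for every $R>0$.
\end{enumerate}
If $\kappa(2-\theta)>2$, there is also a system satisfying the same assumptions for which \eqref{cdecay} holds on each bounded subset of $D(A)$, whereas $t_k^{1/\kappa}E^k$ is unbounded along a sequence of time steps, indices and data with $\|z^0\|_{D(A)}\to0$.
\end{teo}

\subsection{Proof of Theorem \ref{main}}

\noindent{\bf A norm adapted to the scheme.} Put
\[
\mathcal R=\big(I-\tfrac\tau2(A-BB^*)\big)^{-1},\qquad \mathcal D=(I-\tau^3A^2)^{-1},\qquad S=\mathcal D(2\mathcal R-I).
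\]
These operators are contractions on $H$. With $G^k=(0,g^k)$, the scheme reads
\begin{equation}\label{step}
\tilde z^{k+1}=(2\mathcal R-I)z^k-\tau\mathcal RG^k,\qquad z^{k+1}=Sz^k-\tau\mathcal D\mathcal RG^k .
\end{equation}
The viscosity need not commute with the damping. We therefore replace the graph norm by
\[
N(z)=\|z\|_H+\tau^{-1}\|(I-S)z\|_H,
\]
for which $N(Sz)\le N(z)$. We claim that
\begin{equation}\label{equiv}
N(z)\sim\|\Lambda z\|_H .
\end{equation}
Let $\mathcal R_0$ and $S_0$ be the operators corresponding to $B=0$. By the resolvent identity, $\mathcal R-\mathcal R_0$ and $S-S_0$ have norm $O(\tau)$. On an eigenvector of $A$ with eigenvalue $i\mu$, the operator $S_0$ acts as $\rho e^{i\phi}$, with $\rho=(1+\tau^3\mu^2)^{-1}$ and $\phi=2\arctan(\tau\mu/2)$. We have
\[
|\sin(\phi/2)|\le|1-\rho e^{i\phi}|\le\min(2,\ \tau|\mu|+\tau^3\mu^2).
\]
Hence $|1-\rho e^{i\phi}|\sim\min(1,\tau|\mu|)$. As $\Lambda\ge\min(\mu_*,1)$, this proves \eqref{equiv}.

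Both $\mathcal D$ and $\mathcal R_0$ commute with $\Lambda$, and $\Lambda(\mathcal R-\mathcal R_0)$ is uniformly bounded. So $\mathcal D$ and $\mathcal R$ are uniformly bounded for the norm $N$.

\medskip\noindent{\bf The bound on one more derivative.} Since $\tau\Lambda\le1$, \eqref{step} and \eqref{basic} give
\[
N(\tilde z^{k+1})\lesssim N(z^k)+\|g^k\|\le C_RN(z^k).
\]
By (H3) with $K=1/\tau$,
\[
N(G^k)\lesssim\|\Lambda g^k\|\le C_R\cO_k\big(\|\Lambda w^k\|_V+\|\Lambda\tilde w^{k+1}\|_V\big)\le C_R\cO_kN(z^k).
\]
Therefore $N(z^{k+1})\le(1+C_R\tau\cO_k)N(z^k)$, and \eqref{int} yields
\begin{equation}\label{reg}
\sup_k\|\Lambda z^k\|_H\le C_R\|\Lambda z^0\|_H\le C_R\|z^0\|_{D(A)} .
\end{equation}

\noindent{\bf The rate.} Let $z^0\ne0$ and $\cE_k=E^k/\|z^0\|_{D(A)}^2$. This sequence is nonincreasing and bounded by $C_R$. H\"older's inequality gives $\|z\|_H^{1+\kappa}\le\|\Lambda^{-\kappa}z\|_H\|\Lambda z\|_H^\kappa$. With \eqref{basic}, \eqref{int} and \eqref{reg}, we obtain
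\[
t_n\,\cE_{2n}^{1+\kappa}\le\tau\sum_{k\ge n}\cE_k^{1+\kappa}\le C_R\,\cE_n .
\]
This is a discrete form of a classical integral inequality \cite{Ko}. The numbers $x_n=t_n\cE_n^\kappa$ satisfy $x_1\le C_R$ and $x_{2n}\le C_Rx_n^{1/(1+\kappa)}$. They are therefore bounded along the powers of two, and then for all $n$ by the monotonicity of $\cE_n$. This proves \eqref{decay}.

\medskip\noindent{\bf The continuous problem.} Fix $z^0$ and let $\tau\to0$. By Lemma \ref{limit} and uniqueness for \eqref{pde}, the discrete solutions converge weakly to $z(t)$. Lower semicontinuity gives \eqref{cdecay}. By \eqref{reg} it also gives $\|\Lambda_Kz(t)\|_H\le C_R\|z^0\|_{D(A)}$ for every $K$, which is the bound in $D(A)$.

If only $z^0\in H$, then \eqref{int}, Fatou's lemma and (H3) still give
\begin{equation}\label{L1}
\int_0^\infty\|f(w)\|\,dt\le C_R\int_0^\infty\|w\|_Z^2\,dt\le C_RE(0).
\end{equation}
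The semigroup generated by $A-BB^*$ tends strongly to zero, by \eqref{cdecay} for $f=0$ and density. Duhamel's formula from time $T$ then gives
\[
\limsup_{t\to\infty}\|z(t)\|_H\le\int_T^\infty\|f(w)\|\,dt .
\]
Letting $T\to\infty$, we find that $z(t)\to0$.

Conversely, a solution with $\cB^*\dot w\equiv0$ has constant energy, so it tends to zero only if it vanishes. Finally, (U$_R$) was used only through Proposition \ref{integrated}, which does not need it for small $R$. \qed

\subsection{Proof of Theorem \ref{sharp}}

The midpoint rule changes a frequency $\mu$ into
\[
\mu_\tau=\tfrac2\tau\arctan\tfrac{\tau\mu}2 .
\]
Resonances caused by the time step are familiar in geometric integration \cite{HLW}. The point here is that the shift, of size $\tau^2\mu^3$, is much larger than the viscous rate $\tau^2\mu^2$. We use first order averaging in the following form.

\begin{lem}\label{avg}
Let $G(\phi_1,\phi_2,W)$ be a $\mathbb C^2$-valued polynomial in $e^{\pm i\phi_1}$, $e^{\pm i\phi_2}$, $W$ and $\overline W$, vanishing at $W=0$. Let $\omega_1,\omega_2$ depend on a parameter $\mu\to\infty$. Suppose that each frequency $n_1\omega_1+n_2\omega_2$ occurring in $G$ either vanishes identically or tends to infinity in modulus. Let $G_0(W)$ be the sum of the terms of frequency zero, and assume that $\re\langle G_0(W),W\rangle\le0$. If
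\[
W'=G(\omega_1s,\omega_2s,W)+o(1)|W|,\qquad |W(s)|\le2|W(0)|\le C,
\]
then $W-W_0=o(1)|W(0)|$ on bounded intervals, uniformly in the data, where $W_0'=G_0(W_0)$ and $W_0(0)=W(0)$. The same holds at the times $s=kh$ for the recursion
\[
W^{k+1}=W^k+h\big(G(\omega_1kh,\omega_2kh,W^k)+o(1)|W^k|\big),
\]
provided that $h$, $h\omega_1$ and $h\omega_2$ tend to zero.
\end{lem}

\begin{proof}
We have $|W'|\lesssim|W(0)|$. After an integration by parts, the integral of a term of frequency $\omega\ne0$ is $O(|W(0)|/|\omega|)$. Gronwall's lemma gives the result. For the recursion we sum by parts, using that the partial sums of $he^{i\omega kh}$ are $O(1/|\omega|)$ when $h|\omega|\le\pi$. This compares $W^k$ with Euler's scheme for $W_0$, whose error is $O(h)|W(0)|$.
\end{proof}

\noindent{\bf The system.} Let $X=Y=\bigoplus_{j\ge4}\R^2$ and $\cB=\cA^{-\kappa/2}$. On the $j$-th block, with coordinates $(x,y)$, set
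\[
\cA=\operatorname{diag}(\mu^2,\nu^2),\qquad \nu=j\mu+\sigma,\qquad \sigma=\mu^{1/2-2\kappa}.
\]
We take $\mu=\mu_j\ge1$ at least twice as large as all the frequencies of the previous blocks. Inequality \eqref{obs} holds with $T=2$, by integration on each mode. Let
\[
\Psi_j(\xi,\eta)=\xi^4+3\xi^2\eta^2+\eta^4+\delta_j\,\chi_j(\xi,\eta)\,\xi^j\eta,
\]
where $\chi_j\in C_c^\infty(\R^2)$ equals $1$ on the disc of radius $2j$. The potential is $\Phi=\sum_j\Phi_j$, with
\[
\Phi_j(x,y)=L_j\,\mu^{-1-2\kappa}\ell^2\,\Psi_j(\mu x/\ell,\ \nu y/\ell).
\]
Here $\ell=1$ for the first system of the theorem, and $\ell=1/\mu$ for the second. We choose first $\delta_j>0$ small, then $L_j$ large, and then $\mu_j$ large. The symbol $o(1)$ refers to $\mu\to\infty$ with $j,\delta_j,L_j$ fixed.

The Hessian of the quartic part of $\Psi_j$ is bounded below by $c(\xi^2+\eta^2)$. So $\Psi_j$ is convex for small $\delta_j$. For the quartic part we also have $\mu^2\xi\partial_\xi\Psi+\nu^2\eta\partial_\eta\Psi\ge4\mu^2(\xi^4+\eta^4)$. Since $\nu\le(j+1)\mu$, the sign condition in (H1) holds for small $\delta_j$, independently of $\mu$.

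On the block, $\|Df(w)\|_{V\to X}\le C_j\mu^{-2\kappa}\ell^{-2}\|w\|_V^2$ and $\|w\|_V\le\nu^\kappa\|w\|_Z$. Consequently
\[
\|\Lambda_Kf(w)\|\le C_j\,\mu^{-\kappa(2-\theta)}\ell^{-2}\,\|w\|_V^{2-\theta}\|w\|_Z^\theta\,\|\Lambda_Kw\|_V .
\]
For large $\mu$, the coefficients in these two bounds on $f$ are at most $2^{-j}$. Summing over the blocks gives (H1), and (H3) with the exponent $\theta$. Since $\cB^*$ is injective, an undamped motion is stationary. It vanishes because $\langle f(w),w\rangle\ge0$. Thus (U$_R$) holds for all $R$.

The blocks evolve independently, for both \eqref{pde} and \eqref{scheme}. In one block put $U=(a,b)$, with $a=(\mu x-i\dot x)/\ell$ and $b=(\nu y-i\dot y)/\ell$, so that $\|z\|_H=\ell|U|$. With $q=\nu/\mu=j+o(1)$, the equation is
\begin{equation}\label{block}
\begin{aligned}
\dot a&=i\mu a+i\mu^{-2\kappa}\big(L_j\,\partial_\xi\Psi_j(\re a,\re b)-\im a\big),\\
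\dot b&=i\nu b+i\mu^{-2\kappa}\big(qL_j\,\partial_\eta\Psi_j(\re a,\re b)-q^{-2\kappa}\im b\big).
\end{aligned}
\end{equation}
If $|U(0)|\le j$ and $\mu$ is large, the decrease of the energy gives $|U|\le2|U(0)|$, in continuous and in discrete time. The cutoff then plays no role. We use the slow time $s=\mu^{-2\kappa}t$.

\medskip\noindent{\bf Decay in continuous time.} Apply Lemma \ref{avg} to $W=(e^{-i\mu t}a,e^{-i\nu t}b)$. The frequencies are
\[
\mu^{2\kappa}(n_1\mu+n_2\nu)=(n_1+jn_2)\mu^{1+2\kappa}+n_2\mu^{1/2}.
\]
They tend to infinity in modulus unless $n_1=n_2=0$. The average of $\Psi_j$ over both angles depends only on $|a|$ and $|b|$, so it only rotates the phases. The damping averages to the rates $\frac12$ and $\frac12j^{-2\kappa}$. Hence, for large $\mu$, for $|U(0)|\le j$ and for $0\le s\le S_j:=4j^{2\kappa}$,
\[
|U(s)|\le e^{-s/2}|a(0)|+e^{-j^{-2\kappa}s/2}|b(0)|+|U(0)|/j .
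\]
In particular $|U(S_j)|\le\frac12|U(0)|$. Also $|U(S_j)|\le C(|a(0)|/j+|b(0)|)$, with $C$ independent of $j$. Iterating, we find for all $s\ge0$ that
\[
|U(s)|\le e^{-s/2}|a(0)|+C\,2^{-s/S_j}\big(|a(0)|/j+|b(0)|\big).
\]
Since $t^{1/(2\kappa)}=\mu s^{1/(2\kappa)}$, it follows that
\[
t^{1/(2\kappa)}|U|\le C\big(\mu|a(0)|+\nu|b(0)|\big),
\]
again with $C$ independent of $j$.

Consider data in a bounded subset of $H$ if $\ell=1$, or of $D(A)$ if $\ell=1/\mu$. The condition $|U(0)|\le j$ then holds outside a fixed finite set of blocks. Each remaining block is a finite dimensional system with positive definite damping. By LaSalle's principle and linearization at $0$, it is exponentially stable on bounded sets. Summing over the blocks proves \eqref{cdecay}.

\medskip\noindent{\bf Resonance in discrete time.} For $0<\tau^2\le\sigma\mu^{-3}$ we have $\tau\mu=o(1)$ and
\[
\nu_\tau-j\mu_\tau=\sigma-\Big(\frac{j^3-j}{12}+o(1)\Big)\tau^2\mu^3 .
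\]
As $j\ge4$, this expression changes sign in that range. So there is $\tau=\tau_j$ with
\[
\nu_\tau=j\mu_\tau,\qquad \tau^2\mu^2\le\mu^{-2\kappa-1/2}.
\]
Put $h=\tau\mu^{-2\kappa}$. The viscous step multiplies each component by $1-o(h)$. In the first step of \eqref{scheme} we have $\tilde U^{k+1}-U^k=o(1)|U^k|$. Hence the damping and the nonlinear term can be evaluated at $U^k$ with an error $o(h)|U^k|$. The factors $(1-i\tau\mu/2)^{-1}$ and $(1-i\tau\nu/2)^{-1}$ that multiply them are $1+o(1)$. Therefore $W^k=(e^{-i\mu_\tau t_k}a^k,e^{-i\nu_\tau t_k}b^k)$ satisfies the recursion of Lemma \ref{avg}, with $\omega_1=\mu^{2\kappa}\mu_\tau$ and $\omega_2=j\omega_1$.

This time the averaged potential is
\[
\frac1{2\pi}\int_0^{2\pi}\Psi_j\big(\re(ae^{i\phi}),\re(be^{ij\phi})\big)\,d\phi
=\tfrac38(|a|^2+|b|^2)^2+2^{-j}\delta_j\re(a^j\bar b).
\]
With $\rho=\frac32L_j(|a|^2+|b|^2)$ and $c=j2^{-j}\delta_jL_j$, the averaged form of \eqref{block} is
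\[
a'=-\tfrac12a+i\rho a+ic\,\bar a^{j-1}b,\qquad b'=-\tfrac12j^{-2\kappa}b+ij\rho b+ic\,a^j .
\]
Take $a(0)=p_0=j^{-1/2}$ and $b(0)=0$. Then $a=pe^{i\int\rho}$ and $b=ire^{ij\int\rho}$, where $p>0$ and $r\ge0$ solve
\[
p'=-\tfrac12p-cp^{j-1}r,\qquad r'=-\tfrac12j^{-2\kappa}r+cp^j .
\]
For $s\le1$ we have $p^2+r^2\ge p_0^2/e$, so $p\ge p_0/2$ as long as $r\le p_0/4$. Choose $L_j$ so that $c(p_0/2)^j\ge p_0$. Then $r$ reaches $p_0/4$ before $s=1$. Since $r'\ge-\frac12j^{-2\kappa}r$, we get $r(j^{2\kappa})\ge e^{-1/2}p_0/4>p_0/7$.

Let $k$ be the first index with $kh\ge j^{2\kappa}$. By Lemma \ref{avg}, $|U^k|\ge p_0/8$ for large $\mu$. Moreover $t_k\ge(j\mu)^{2\kappa}$ and $\|z^0\|_{D(A)}=\mu\ell p_0$. Thus
\[
t_k^{1/\kappa}E^k\ge\frac{j^2}{128}\,\|z^0\|_{D(A)}^2 .
\]
Now let $j\to\infty$. If $\ell=1$, then $E^0\le1/j$ once $\mu_j$ is large, so \eqref{decay} fails for every $R$. If $\ell=1/\mu$, then $\|z^0\|_{D(A)}^2=1/j$ while $t_k^{1/\kappa}E^k\ge j/128$. \qed

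\section{Applications}

We first give a criterion for (H3). Let $\Omega$ be a bounded interval, or a bounded planar domain which is convex or of class $C^{1,1}$. Let $\cA$ be the Dirichlet Laplacian on $X=L^2(\Omega)$, so that $D(\cA)=H^2\cap H_0^1$. Let $f\in C^1(\R)$ satisfy, for some integer $m\ge4$,
\begin{equation}\label{f}
f(0)=0,\qquad 0\le f'(s)\le C(s^2+|s|^m).
\end{equation}
Then (H1) holds, by the compact Sobolev embeddings and the identity $\langle f(u),\cA u\rangle=\int f'(u)|\nabla u|^2$.

\begin{lem}\label{tame}
Let $V\subset Z\subset L^2(\Omega)$. Assume that the operators $J_K=(I+K^{-2}\cA)^{-1}$, $K\ge1$, are uniformly bounded on $Z$, and that for every integer $n\ge1$,
\begin{equation}\label{GN}
\|u\|_{L^{2n}}^{2n}\le C_n\|u\|^2\big(\|u\|_Z\|u\|_V\big)^{n-1},\qquad u\in V .
\end{equation}
Then \eqref{f} implies {\rm(H3)}.
\end{lem}

\begin{proof}
Put $u_0=J_Ku$, $u_1=u-u_0$, $\zeta=\|u\|_Z$ and $D=\|\Lambda_Ku\|_V$. Then $\|u_i\|\lesssim\|u_i\|_Z\lesssim\zeta$. By the spectral theorem,
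\[
K^2\|u_1\|=\|\cA u_0\|\le D,\qquad K\|u_1\|_V\le D,\qquad \|u_0\|_V^2\lesssim\zeta D .
\]
We have $\|\Lambda_Kf(u)\|\le\|\nabla f(u_0)\|+K\|f(u)-f(u_0)\|$. By \eqref{f}, this is at most a constant times
\[
\|u_0^2\nabla u_0\|+K\|u_0^2u_1\|+K\|u_1^3\|
+\big(\|u_0\|_{L^{4m}}^m+\|u_1\|_{L^{4m}}^m\big)\big(\|\nabla u_0\|_{L^4}+K\|u_1\|_{L^4}\big).
\]
For the first three terms, \eqref{GN} gives
\begin{align*}
\|u_0^2\nabla u_0\|^2&=\tfrac15\langle u_0^5,\cA u_0\rangle\lesssim\zeta^3\|u_0\|_V^2D\lesssim\zeta^4D^2,\\
\|u_0^2u_1\|^3&\le\|u_0\|_{L^6}^6\|u_1\|_{L^6}^3\lesssim\zeta^5\|u_0\|_V^2\,\|u_1\|\,\|u_1\|_V\lesssim K^{-3}\zeta^6D^3,\\
\|u_1^3\|&\lesssim\zeta^2\|u_1\|_V\le K^{-1}\zeta^2D .
\end{align*}
In the last term, the second factor is $O(D)$ by Sobolev's inequality. The first is at most $C_R\zeta^2$, because $\|u_i\|_{L^{4m}}^{4m}\le C_R\zeta^{2m+1}\le C_R\zeta^8$.
\end{proof}

\subsection{Two coupled semilinear wave equations}

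We add a nonlinear term to the first example of \cite{Ha}. For the linear theory see \cite{ACK}. The system is
\begin{equation}\label{strings}
\left\{\begin{aligned}
&u_{tt}-u_{xx}+\alpha y+|u|^{p-1}u=0,&&0<x<1,\\
&y_{tt}-y_{xx}+\alpha u+\gamma y_t+|y|^{p-1}y=0,&&0<x<1,\\
&u=y=0,&&x\in\{0,1\}.
\end{aligned}\right.
\end{equation}

\begin{pro}
Let $\gamma>0$, $p\ge3$ and $0<\alpha\le4p\pi^2/(p+1)^2$. Then the conclusions of Theorem \ref{main} hold for \eqref{strings}, for every $R$, with $\beta=0$.
\end{pro}

\begin{proof}
Take $X=Z=L^2(0,1)^2$, $\cA(u,y)=(-u_{xx}+\alpha y,\,-y_{xx}+\alpha u)$ and $\cB^*(u,y)=\sqrt\gamma\,y$. The eigenvalues of $\cA$ are $n^2\pi^2\pm\alpha\sim n^2$.

In (H1) only the sign condition needs a proof. Poincar\'e's inequality for $|u|^{(p+1)/2}$ gives
\[
\int p|u|^{p-1}u_x^2\ge\frac{4p\pi^2}{(p+1)^2}\int|u|^{p+1},
\]
and likewise for $y$. By Young's inequality, the coupling terms in $\langle f(w),\cA w\rangle$ have modulus at most $\alpha\int(|u|^{p+1}+|y|^{p+1})$. The sign condition follows.

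For (H2), expand in the functions $\sin n\pi x$ and put $\sigma=n^2\pi^2-\lambda^2$. The coefficients of $(\cA-\lambda^2)w$ are $h_1=\sigma u_n+\alpha y_n$ and $h_2=\sigma y_n+\alpha u_n$. Using the first relation if $|\sigma|\ge1$, and the second otherwise, we get $|u_n|\lesssim|h_1|+|h_2|+|y_n|$. This proves (H2) for $|\lambda|\ge\mu_*/2$, which suffices.

Inequality \eqref{GN} follows from $\|u\|_{L^\infty}^2\le\|u\|\,\|u_x\|$. The norms in (H3) are equivalent, uniformly in $K$, to those for $\alpha=0$. So Lemma \ref{tame}, applied to each component, gives (H3).

Finally, if $y_t\equiv0$, the second equation shows that $u$ does not depend on $t$. Then $\cA w+f(w)=0$, and multiplying by $w$ gives $w=0$. This is (U$_R$).
\end{proof}

\begin{rem}
Arbitrarily slow rates are covered too. For a single string with $\cB=\cA^{-\kappa/2}$, $\kappa\ge1$, conditions \eqref{obs} and {\rm(U$_R$)} are immediate. With $Z=X_{-\beta}$, interpolation gives $\|u\|_{L^\infty}^{2\kappa}\lesssim\|u\|_Z\|u\|_V^{2\kappa-1}$. Since $f(u)=|u|^{p-1}u$ satisfies $\|f(u)\|_V\le p\|u\|_{L^\infty}^{p-1}\|u\|_V$, Theorem \ref{main} applies for $p\ge4\kappa+1$.
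\end{rem}

\subsection{The semilinear wave equation in a partially rectangular domain}

Let $\Omega\subset\R^2$ be a bounded domain, convex or of class $C^{1,1}$. Assume that it contains a rectangle $Q=(0,L_1)\times(0,L_2)$ whose horizontal sides lie in $\partial\Omega$. The Bunimovich stadium is the standard example. Let $0\le\gamma\in L^\infty(\Omega)$ satisfy, for some $\delta\in(0,L_1/2)$,
\begin{equation}\label{damp}
\gamma\ge\gamma_0>0\quad\text{a.e. in }\Omega\setminus Q_\delta,\qquad Q_\delta=[\delta,L_1-\delta]\times(0,L_2).
\end{equation}
The vertical rays in $Q_\delta$ need not be damped. We consider
\begin{equation}\label{stadium}
u_{tt}-\Delta u+\gamma(x)u_t+f(u)=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
Polynomial decay for $f=0$ was established by Burq and Hitrik \cite{BH}.

\begin{pro}
Assume \eqref{f} and \eqref{damp}. Then the conclusions of Theorem \ref{main} hold for \eqref{stadium}, for every $R$, with $\beta=0$. In particular, for data in $(H^2\cap H_0^1)\times H_0^1$ with energy at most $R$,
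\[
E^k\le\frac{M_R}{1+t_k}\,\|z^0\|^2_{H^2\times H^1},\qquad 0<\tau\le1 .
\]
\end{pro}

\begin{proof}
Fix $\chi=\chi(x_1)\in C_c^\infty(0,L_1)$, equal to $1$ near $[\delta,L_1-\delta]$, and extend it by zero to $\Omega\setminus Q$. Let $Z$ be the space of all $u\in L^2$ with $\partial_1(\chi u)\in L^2$ and $(1-\chi)u\in V$, normed by
\[
\|u\|_Z^2=\|u\|^2+\|\partial_1(\chi u)\|^2+\|(1-\chi)u\|_V^2 .
\]
Compared with $V$, only the derivative along the trapped rays is lost.

\medskip\noindent{\bf Proof of (H2).} Let $p\in H^2\cap H_0^1(Q)$ vanish near the vertical sides. For $\rho>0$ and $\lambda\in\R$ we have the Carleman inequality
\begin{equation}\label{carl}
2\rho\|\partial_1p\|\le\big\|e^{\rho x_1}(\Delta+\lambda^2)(e^{-\rho x_1}p)\big\| .
\end{equation}
Indeed, the function on the right is $(\Delta+\lambda^2+\rho^2)p-2\rho\partial_1p$, and $\re\langle(\Delta+\lambda^2+\rho^2)p,\partial_1p\rangle=0$.

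Let $u\in D(\cA)$ and $h=(\cA-\lambda^2)u$. Choose a smooth real function $\psi$ which vanishes near $Q_\delta$ and equals $1$ near the support of $1-\chi$. Apply \eqref{carl} with $\rho=1$ and $p=e^{x_1}\chi u$. With Poincar\'e's inequality in $x_1$, this gives $\|u\|_Z\lesssim\|h\|+\|\psi u\|_V$. On the other hand, by \eqref{damp},
\[
\|\psi u\|_V^2=\re\langle\cA u,\psi^2u\rangle+\|u\nabla\psi\|^2\lesssim\|h\|^2+(1+\lambda^2)\|\sqrt\gamma\,u\|^2 .
\]
This proves (H2) for $|\lambda|\ge\mu_*/2$, and hence for all $\lambda$.

\medskip\noindent{\bf Proof of (H3).} Extend $u\in V$ by zero. Gagliardo's inequality $\|\phi\|^2\le\|\partial_1\phi\|_{L^1}\|\partial_2\phi\|_{L^1}$, applied to $\phi=|u|^n$ with $n\ge2$, gives
\[
\|u\|_{L^{2n}}^{2n}\le n^2\,\|u\|_{L^{2n-2}}^{2n-2}\,\|\partial_1u\|\,\|\partial_2u\| .
\]
Since $\|\partial_1u\|\lesssim\|u\|_Z$, \eqref{GN} follows by induction.

Next let $u\in Z$ and $u_0=J_Ku$, so that $\|u_0\|\le\|u\|$ and $\|u_0\|_V\le K\|u\|$. For $\phi=\chi$ and for $\phi=1-\chi$,
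\[
(I+K^{-2}\cA)(\phi u_0)=\phi u+r,\qquad \|r\|=K^{-2}\|[\Delta,\phi]u_0\|\lesssim K^{-1}\|u\| .
\]
For $\phi=1-\chi$, applying $J_K$ gives $\|\phi u_0\|_V\le\|\phi u\|_V+K\|r\|\lesssim\|u\|_Z$. For $\phi=\chi$, put $p=\chi u_0$ and multiply the equation by $-\partial_1^2p$. We obtain
\[
\|\partial_1p\|^2+K^{-2}\|\nabla\partial_1p\|^2\le\|\partial_1(\chi u)\|\,\|\partial_1p\|+CK^{-1}\|u\|\,\|\partial_1^2p\|,
\]
whence $\|\partial_1p\|\lesssim\|u\|_Z$. So $J_K$ is uniformly bounded on $Z$, and Lemma \ref{tame} gives (H3).

\medskip\noindent{\bf Proof of (U$_R$).} Let $u$ be a solution on $\R$ with $E\le R$ and $\gamma u_t=0$. Fix $s\in\R$ and put $v=u(\cdot+s)-u$. Then $v$ vanishes outside $Q_\delta$, $(v,v_t)$ is bounded in $H$, and
\[
v_{tt}-\Delta v+Wv=0,\qquad |W|\lesssim1+|u|^m+|u(\cdot+s)|^m .
\]
On almost every horizontal segment of $Q$ we have $\int|u|^{2m}dx_1\le2m\int_Q|u|^{2m-1}|\partial_2u|\le C_R$. Hence, for $p\in H_0^1(Q)$ and all $t$,
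\[
\|W(t)p\|^2\le C_R\int_0^{L_2}\sup_{x_1}|p|^2\,dx_2\le C_1^2\|\partial_1p\|^2,
\]
where $C_1$ depends only on $R$.

Take $\rho=C_1$ and $p=\varphi(t/T)e^{\rho x_1}v$, where $T\ge1$ and $\varphi\in C_c^\infty(\R)$ equals $1$ near $0$. For almost every $\lambda$, the Fourier transform of $p$ in time lies in $H_0^1(Q)$ and has its Laplacian in $L^2(Q)$. So \eqref{carl} applies to it. By Plancherel's theorem, with norms in $L^2(\R\times Q)$,
\[
2\rho\|\partial_1p\|\le\|Wp\|+\big\|e^{\rho x_1}[\partial_t^2,\varphi(t/T)]v\big\|\le\rho\|\partial_1p\|+C_RT^{-1/2}.
\]
Letting $T\to\infty$ gives $\partial_1(e^{\rho x_1}v)=0$, so $v=0$. As $s$ was arbitrary, $u$ is stationary. Multiplying $-\Delta u+f(u)=0$ by $u$ gives $u=0$.
\end{proof}

\section{Further comments}

\begin{enumerate}
\item Estimate \eqref{decay} extends to fully discrete spectral schemes, with no CFL condition. Let $\Pi_N$ be the projection on the first $N$ eigenvectors of $\cA$. The Galerkin system on $\Pi_NX$, with $\Pi_N\cB$ and $\Pi_Nf$, satisfies (H1)--(H3) with unchanged constants. Lemma \ref{limit} holds with the same proof when $N_i\to\infty$. Therefore \eqref{claim} holds for some $m$ and all $N\ge m$, and the rest of the argument is identical. So, under the assumptions of Theorem \ref{main}, there is $N_0(R)$ such that \eqref{decay} is uniform in $\tau\in(0,1]$ and $N\ge N_0(R)$.

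\item The exponentially stable setting of \cite{EZ} is the limit case $\kappa=0$, $Z=V$. Section 2 applies to it without change, and uses (H3) only through $\|f(w)\|\le C_R\|w\|_V^2$. Under this bound, (H1), (H2) and (U$_R$), inequality \eqref{int} gives $\tau\sum_{k\ge n}E^k\le C_RE^n$. Hence all discrete solutions with $E^0\le R$ decay exponentially, uniformly in $\tau$.

\item The linear system may decay faster than (H2) predicts, as it does for suitable smooth dampings in \cite{BH}. Suppose that its semigroup has norm $O((1+t)^{-\varrho})$ from $D(A)$ to $H$, with $0<\varrho<1$. Under the assumptions of Theorem \ref{main}, (H3) with $K\to\infty$ and \eqref{L1} give $\int_0^\infty\|f(w)\|_V\,dt\le C_R\|z^0\|_{D(A)}$. By Duhamel's formula and Fubini's theorem,
\[
t\sqrt{E(t)}\le C_R\int_0^t\|z(s)\|_H\,ds\le C_R(1+t)^{1-\varrho}\|z^0\|_{D(A)} .
\]
Thus \eqref{pde} inherits each of these non-integrable rates.

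\item Our proof needs $\cB$ to be bounded and $f:V\to X$ to be compact. Boundary feedbacks and the cubic wave equation in dimension three are therefore not covered. We also do not know whether the loss of uniformity in Theorem \ref{sharp} can occur for a wave equation with a local nonlinearity.
\end{enumerate}

\end{document}
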